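\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{them}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PL}{\mathcal{PL}}

\begin{document}

\title{Which operators are the linear parts of a piecewise linear function?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A piecewise linear function between normed spaces is assembled from finitely many linear operators, and Zheng and Yang proved that these operators agree on a subspace of finite codimension. We ask which finite sets of operators occur. If one of the two spaces is one-dimensional, all nonempty ones do. In every other case the condition is as complicated as its definition permits. We prove that a set $E\subset[0,1]^k$ is a computably enumerable union of rational semialgebraic sets if and only if there are $2\times2$ matrices $T_1(t),\ldots,T_N(t)$, affine in $t$ with integer coefficients, which are the linear parts of a piecewise linear function exactly when $t\in E$. Hence, for a fixed $N$, no algorithm recognizes the linear parts of piecewise linear functions among the sets of $N$ integer $2\times2$ matrices, and the number of polyhedra needed has no computable bound.
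\end{abstract}

\section{Introduction}
Much of the structure theory of linear vector optimization extends to piecewise linear objectives (cf. \cite{FMY,Lu,ZY}), because a piecewise linear problem splits into finitely many linear ones. It is therefore natural to ask which linear objectives can appear together in such a splitting.

Let $X$ and $Y$ be real normed spaces. Write $\mathcal{L}(X,Y)$ for the continuous linear operators and $\mathcal{P}(X)$ for the polyhedra in $X$, that is, the finite intersections of closed half-spaces. As in \cite{ZY}, a function $f:X\to Y$ belongs to $\PL(X,Y)$ if there are $(P_i,T_i,b_i)\in\mathcal{P}(X)\times\mathcal{L}(X,Y)\times Y$, $i\in\overline{1m}:=\{1,\ldots,m\}$, with
\begin{equation}\label{pl}
X=\bigcup_{i=1}^mP_i\quad\mbox{and}\quad f(x)=T_ix+b_i\quad\forall x\in P_i,\ i\in\overline{1m}.
\end{equation}
The set of \emph{linear parts} of $f$ is
$$\T(f):=\{T\in\mathcal{L}(X,Y):\ f-T\mbox{ is constant on some nonempty open set}\}.$$
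We call a finite set $K\subset\mathcal{L}(X,Y)$ \emph{realizable} if $K=\T(f)$ for some $f\in\PL(X,Y)$. The reduction method of Zheng and Yang rests on the following necessary condition \cite[Theorem 3.1]{ZY}.

\smallskip
{\bf Theorem ZY.} {\it The members of a realizable set coincide on a closed subspace of $X$ of finite codimension.}
\smallskip

Our question is what must be added to this condition to make it sufficient.

The known characterizations of piecewise linearity start from a given function (cf. \cite{Go}). The closest work that starts from the operators concerns Lipschitz solutions of $Df\in K$ for a finite set $K$ of matrices. Suppose that no two members of $K$ differ by a matrix of rank one. Then all solutions are affine if $K$ has two members \cite{BJ}, and more generally at most four \cite{CK}, while Kirchheim and Preiss found nonaffine solutions with five (see \cite{Ki}). For the related rank-one convex hull, Meroni and Rai\c{t}\u{a} \cite{MR} obtained a semialgebraic description when $K$ consists of triangular $2\times2$ matrices. These problems involve infinitely fine oscillations, which (\ref{pl}) excludes. One might therefore expect realizability to be governed by finitely many rank and sign conditions. To our knowledge the question has not been studied, and we show that this expectation is false.

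Call $E\subset\R^k$ \emph{semi-decidable} if
\begin{equation}\label{sd}
E=\bigcup_{G\in\mathcal{G}}\{t\in\R^k:\ g(t)\geq0\ \ \forall g\in G\}
\end{equation}
for a computably enumerable family $\mathcal{G}$ of finite sets of integer polynomials. Since $g>0$ means that $ng-1\geq0$ for some positive integer $n$, these are exactly the computably enumerable unions of semialgebraic sets defined over $\mathbb{Q}$. They are familiar as the halting sets of Blum--Shub--Smale machines with rational constants \cite{BSS}. Our main result, Theorem \ref{main}, states that the sets
$$\big\{t\in[0,1]^k:\ \{T_1(t),\ldots,T_N(t)\}\mbox{ is realizable}\big\},$$
where the $T_i$ are $2\times2$ matrices that are affine in $t$ with integer coefficients, are precisely the semi-decidable subsets of $[0,1]^k$. For example, there are integer matrices $U_i,V_i$ such that, for real $s\geq1$, the set $\{sU_i+V_i:i\in\overline{1N}\}$ is realizable if and only if $s$ is a prime. It follows that realizability is undecidable for two criteria, two variables and a fixed number of operators. Neither dimension can be lowered (Corollary \ref{one}).

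The matrices are constructed as follows.\\
{\bf Step 1} (Recording a computation): a finite computation with real numbers is recorded in the jumps of a step function $\sigma$. Its correctness is expressed by restrictions on the values of $\sigma$ at finitely many linear forms in two variables.\\
{\bf Step 2} (Passing to matrices): these restrictions become a finite set of matrices with two columns. Two distinguished members can occur in one function exactly when the computation exists.\\
{\bf Step 3} (Using every matrix): we add matrices which allow all members to be used, but do not help the distinguished ones to occur together.\\
{\bf Step 4} (Reducing to two rows): one projection onto $\R^2$ preserves realizability and non-realizability for all parameters.

Several ideas are borrowed. Storing real numbers as distances between parallel lines is the principle of Durand-Lose's signal machines \cite{DL}. Horbach, Voigt and Weidenbach \cite{HVW} store successive machine configurations in geometrically growing blocks of a unary predicate. Placing functions of different linear forms in different components goes back at least to \v{S}ver\'ak \cite{Sv}. The statement of Theorem \ref{main} is in the spirit of Mn\"ev's universality theorem \cite{Mn}.

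Section 2 contains general facts on linear parts, including the projection for Step 4. Section 3 carries out Steps 1 and 2. Section 4 carries out Step 3 and proves the main results.

\section{Linear parts of piecewise linear functions}
A finite union of closed sets with empty interior has empty interior. Hence the polyhedra with nonempty interior in (\ref{pl}) already cover $X$, and $\T(f)=\{T_i:{\rm int}(P_i)\neq\emptyset\}$. On a line with direction $v$, the function $f$ is continuous and piecewise affine, with derivatives in $\{Tv:T\in\T(f)\}$. In particular $f$ is Lipschitz. Realizability is unchanged if a fixed operator is added to all members of $K$, or if $K$ is multiplied by a nonzero number.

\begin{pro}\label{transfer}
Let $P\in\mathcal{L}(X,\R^n)$ be surjective, let $I\in\mathcal{L}(\R^q,Y)$ be injective, and let $K$ be a finite set of $q\times n$ matrices. Every $f\in\PL(X,Y)$ with $\T(f)\subset IKP$ has the form $f=I\circ g\circ P+f(0)$ with $g\in\PL(\R^n,\R^q)$. Moreover, $IKP$ is realizable if and only if $K$ is.
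\end{pro}

\begin{proof}
Differentiating along lines shows that $f-f(0)$ takes values in $I(\R^q)$ and is constant on the cosets of $\ker P$. Composing it with a linear right inverse of $P$ and a linear left inverse of $I$ gives $g$. Since $P$ is continuous and open, $\T(I\circ g\circ P)=I\,\T(g)P$ for every $g\in\PL(\R^n,\R^q)$. This gives the last assertion.
\end{proof}

By Theorem ZY, every realizable set has the form $T+IKP$. So our question is one about matrices.

\begin{coro}\label{one}
If $\dim X=1$ or $\dim Y=1$, then every nonempty finite subset of $\mathcal{L}(X,Y)$ is realizable.
\end{coro}

\begin{proof}
If $X=\R$, integrate a step function with the prescribed values. If $Y=\R$, we may assume $X=\R^n$ by Proposition \ref{transfer}. Given distinct $u_1,\ldots,u_N\in\R^n$, put $f(x)=\max_i(\langle u_i,x\rangle-|u_i|^2/2)$. Near $x=u_i$ the maximum is attained only by the $i$th term, so $\T(f)=\{u_1,\ldots,u_N\}$.
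\end{proof}

\begin{pro}\label{upper}
Let $T_1(t),\ldots,T_N(t)$ be $q\times n$ matrices whose entries are integer polynomials in $t$. Then the set of $t\in[0,1]^k$ for which $\{T_1(t),\ldots,T_N(t)\}$ is realizable is semi-decidable.
\end{pro}

\begin{proof}
Fix $m$ and a surjection $j:\overline{1m}\to\overline{1N}$. Consider the assertion that there are vectors $b_1,\ldots,b_m$ and polyhedra $P_1,\ldots,P_m$, each given by $m$ inequalities and having nonempty interior, such that the $P_i$ cover $\R^n$ and the functions $T_{j(i)}(t)x+b_i$ on $P_i$ agree on overlaps. This is a first-order formula over the ordered field $\R$. By Tarski's theorem \cite{Ta}, an equivalent quantifier-free formula in $t$ with integer coefficients can be computed. The set in question is the union, over all $m$ and $j$, of the subsets of $[0,1]^k$ defined by these formulas.
\end{proof}

We now turn to functions on $\R^2$. We write $z=(x,y)$ and identify a row $(\alpha,\beta)$ with the linear form $\alpha x+\beta y$. A finite family of lines divides the plane into open \emph{cells}, \emph{edges} and \emph{vertices}. Every $F\in\PL(\R^2,\R^M)$ is affine on the cells of some such family. The next lemma is the classical jump condition of Hadamard.

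\begin{lem}\label{had}
Assign an $M\times2$ matrix $A_\Delta$ to each cell $\Delta$ of a finite family of lines. There is $F\in\PL(\R^2,\R^M)$ with $DF=A_\Delta$ on every $\Delta$ if and only if $(A_\Delta-A_{\Delta'})v=0$ whenever $\Delta$ and $\Delta'$ share an edge with direction $v$.
\end{lem}

\begin{proof}
The row-wise distributional curl of the piecewise constant field is a measure carried by the edges. Its density is $\pm(A_\Delta-A_{\Delta'})v$ when $|v|=1$. A bounded field on $\R^2$ is the derivative of a Lipschitz function if and only if its curl vanishes. That function is then affine on the closed cells, which are polyhedra.
\end{proof}

A \emph{block with base $U$} is a set of matrices $\{U,\,U+c\zeta_1,\,U+c\zeta_2,\,U+c\zeta_3\}$, where $c$ is a nonzero column and $\zeta_1,\zeta_2,\zeta_3$ are pairwise independent rows with sum zero.

\begin{lem}\label{hat}
If $K$ is realizable and $B$ is a block with base $U\in K$, then $K\cup B$ is realizable.
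\end{lem}

\begin{proof}
Let $\T(F)=K$, and let $DF=U$ on an open disc centred at $z_0$. For small $\delta>0$, the function $\varphi(z)=\max\{0,\,\delta+\min_i\zeta_i(z-z_0)\}$ is supported in a triangle inside this disc. Its linear parts are $0,\zeta_1,\zeta_2,\zeta_3$. Thus $\T(F+c\varphi)=K\cup B$.
\end{proof}

\begin{lem}\label{proj}
Let $M\geq2$, and let $A_1(\lambda),\ldots,A_N(\lambda)$ be $M\times2$ matrices depending continuously on $\lambda$ in a compact set $\Omega$. Suppose that each entry and each $2\times2$ minor of each difference $A_i-A_j$ vanishes either everywhere or nowhere on $\Omega$. Then there is an integer $2\times M$ matrix $\Pi$ such that, for every $\lambda\in\Omega$, multiplication by $\Pi$ is injective on $K(\lambda):=\{A_i(\lambda):i\in\overline{1N}\}$, and $\Pi K(\lambda)$ is realizable if and only if $K(\lambda)$ is.
\end{lem}

\begin{proof}
Choose $H\geq1$ such that all the nonvanishing entries and minors have modulus in $[1/H,H]$ on $\Omega$. Fix an integer $L>2M^2H^2$, and let the $n$th column of $\Pi$ be $(L^n,L^{Mn})^\top$. Let $D=A_i(\lambda)-A_j(\lambda)$.

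If $(d_n)$ is a nonzero column of $D$, then the last nonzero term of $\sum_nL^nd_n$ exceeds in modulus the sum of all the others. So $D\neq0$ implies $\Pi D\neq0$. Next, let $D_{nn'}$ be the minors of $D$. The Cauchy--Binet formula gives
$$\det(\Pi D)=\sum_{n<n'}\big(L^{n+Mn'}-L^{n'+Mn}\big)D_{nn'}.$$
The exponents $n+Mn'$ are distinct, and each coefficient lies between $L^{n+Mn'}/2$ and $L^{n+Mn'}$. Suppose that $D$ has rank two, and let $\gamma$ be the largest exponent with $D_{nn'}\neq0$. Its term has modulus at least $L^\gamma/(2H)$, while the others contribute at most $M^2HL^{\gamma-1}$. Hence $\det(\Pi D)\neq0$.

Thus $\ker(\Pi D)=\ker D$ in all cases, which proves injectivity. It also shows that an assignment $A_\Delta\in K(\lambda)$ satisfies the condition of Lemma \ref{had} if and only if the assignment $\Pi A_\Delta$ does.
\end{proof}

\section{Computations carried by piecewise linear functions}
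Fix $k\geq1$. In this section $\lambda=(\lambda_1,\ldots,\lambda_k)$ ranges over $\Lambda:=(0,1/2)^k$, and $\lambda_0:=1/2$.

\smallskip
{\bf Definition 3.1.} An \emph{automaton} consists of the following data.\\
(a) A finite directed graph with vertex set $Q$, an initial state $q_0$ having exactly one successor $q_1$, and a final state $q_*\neq q_0$.\\
(b) Integers $4\leq d\leq e$ and a map $\kappa:\overline{1d}\to\overline{1e}$ with $\kappa(i)=i$ for $i\leq4$.\\
(c) For each $q\in Q$, a finite set $\Phi_q$ of conditions on $p\in\R^e$, each of one of the forms
\begin{align}
p_i&\leq p_{i'},\label{c1}\\
p_h&=(1-\lambda_j)p_i+\lambda_jp_{i'}\qquad(0\leq j\leq k).\label{c2}
\end{align}
Every $\Phi_q$ contains the inequalities $p_1\leq p_i\leq p_4$ for all $i$, and $\Phi_{q_0}$ contains $p_2\leq p_i\leq p_2$ for all $i\geq5$.

The automaton \emph{accepts} $\lambda$ if there are a path $q_0\to q_1\to\cdots\to q_n=q_*$ and vectors $p^0,\ldots,p^n\in\R^e$ such that $p^0_2<p^0_3$, each $p^\nu$ satisfies $\Phi_{q_\nu}$, and $p^{\nu+1}_i=p^\nu_{\kappa(i)}$ for $i\in\overline{1d}$ and $\nu<n$. We call these data a \emph{run}.
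\smallskip

The first four coordinates are constant along a run. A run remains a run when one increasing affine function is applied to all its coordinates.

\begin{lem}\label{aut}
For every semi-decidable $E\subset\Lambda$ there is an automaton which accepts $\lambda\in\Lambda$ if and only if $\lambda\in E$.
\end{lem}

\begin{proof}
Normalize runs by $p_2=0$ and $p_3=1$. Let the coordinates $5,\ldots,d$ hold the contents of some registers before an instruction. Let further coordinates $\kappa(5),\ldots,\kappa(d)$ hold their contents after it, and let the remaining coordinates beyond the fourth be auxiliary. The relation $w=u+v$ says that an auxiliary coordinate equals both $(u+v)/2$ and $(w+0)/2$. The relation $w=\lambda_ju$ reads $w=(1-\lambda_j)0+\lambda_ju$. The bounds $p_1$ and $p_4$ impose no restriction, since they can be chosen once a finite computation is given.

Taking instructions as states, we can therefore execute any nondeterministic flowchart with finitely many real registers, initially zero, built from the assignments $w:=0$, $w:=1$, $w:=u\pm v$, $w:=\lambda_ju$ and the guards $u\leq v$. A computation which meets a false guard is abandoned.

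Such flowcharts include counter machines, a zero test being a choice between the guards $u\leq0$ and $1\leq u$. Counter machines simulate Turing machines \cite{Mi}. So a flowchart can enumerate the family $\mathcal{G}$ in (\ref{sd}) and stop nondeterministically at one member $G$. It then evaluates each $g\in G$ at $\lambda$, one monomial at a time. A register is set to $1$ and multiplied by the $\lambda_j$ as often as the exponents prescribe. It is then added to, or subtracted from, an accumulator as often as the coefficient prescribes. The flowchart enters $q_*$ after passing the guard $0\leq g(\lambda)$ for every $g\in G$.
\end{proof}

Fix an automaton. Its \emph{alphabet} $\Sigma$ consists of a blank $\square$ and all pairs $(q,J)$ with $q\in Q$ and $J\subset\overline{1e}$. Put $r=k+3$ and define the linear forms
$$\ell_0=y,\quad\ell_1=x,\quad\ell_2=4x,\quad\ell_{3+j}=(1-\lambda_j)x+\lambda_jy\quad(0\leq j\leq k),$$
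$$s_1=x-y,\quad s_2=4x-y,\quad s_3=2x-y,\quad s_4=2y-x.$$
The lines $s_h=0$ cut the plane into eight open \emph{sectors}. Two of them are
$$S_+=\{0<x<y<2x\}\quad\mbox{and}\quad S_-=\{0<y<x<2y\}.$$
For $i\geq1$, the forms $\ell_i$ and $\ell_0$ are independent, and $\ell_i-\ell_0$ is a positive multiple of $s_1$ or $s_2$. So $\ell_i-\ell_0$ has a constant sign on each sector, independent of $\lambda$.

A \emph{word} is a tuple $\omega=(S;a_0,\ldots,a_r)$, where $S$ is a sector and $a_i\in\Sigma$. It is \emph{admissible} if either $a_1=\square$, or $a_1=(q,J)$ and the following hold.
\begin{itemize}
\item[(A1)] For each condition (\ref{c1}) in $\Phi_q$, if $i'\in J$ then $i\in J$.
\item[(A2)] If $q\neq q_*$, then $a_2=(q',J')$, where $q\to q'$ and $i\in J'\Leftrightarrow\kappa(i)\in J$ for all $i\in\overline{1d}$.
\item[(A3)] If $S\in\{S_+,S_-\}$ and $a_0\neq\square$, then $a_0=(q,J^*)$ and $a_{3+j}=(q,J_j)$ for $0\leq j\leq k$, all with the same state $q$. Moreover $J\subset J^*$ if $S=S_+$. Finally, for each condition (\ref{c2}) in $\Phi_q$,
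$$[i\in J,\ i'\in J^*]\Rightarrow h\in J_j\quad\mbox{and}\quad[i\notin J,\ i'\notin J^*]\Rightarrow h\notin J_j.$$
\end{itemize}
Admissibility does not depend on $\lambda$. We single out three admissible words. The words $\omega^0$ and $\omega^-$ have only blank letters, and their sectors are $S_+$ and its opposite $-S_+$, respectively. The word $\omega^+$ has sector $S_+$ and letters
$$a_0=(q_0,\overline{1e}),\quad a_2=(q_1,\emptyset),\quad a_3=(q_0,\overline{1e}\setminus\{3,4\}),\quad a_1=a_4=\cdots=a_r=(q_0,\emptyset).$$

A \emph{step function} is a function on $\R$ that is locally constant outside a finite set. We ignore its values on finite sets. Let $\sigma:\R\to\Sigma$ be a step function. If $z$ lies in a sector $S$ and no $\ell_i(z)$ is a jump of $\sigma$, put
$$\omega_\sigma(z):=\big(S;\sigma(\ell_0(z)),\ldots,\sigma(\ell_r(z))\big).$$
This is defined off finitely many lines. We call its values the \emph{words of $\sigma$}.

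\begin{lem}\label{step}
The automaton accepts $\lambda$ if and only if there is a step function $\sigma:\R\to\Sigma$ whose words are all admissible and include $\omega^+$. In that case $\sigma$ can be chosen so that its words also include $\omega^0$ and $\omega^-$.
\end{lem}

\begin{proof}
Suppose that a run is given. After an increasing affine change,
$$4+\max_{j\geq1}\lambda_j<p_1\leq p_2<9/2<p_3\leq p_4<5.$$
Define
\begin{equation}\label{code}
\sigma(4^\nu s)=\big(q_\nu,\{i:p_i^\nu<s\}\big)
\end{equation}
for $3<s<6$ and $0\leq\nu\leq n$, and let $\sigma=\square$ elsewhere. Conditions (A1) and (A2) follow from the definition of a run. If $(x,y)\in S_+\cup S_-$ and neither $\sigma(x)$ nor $\sigma(y)$ is blank, then $x$ and $y$ lie in the same interval $4^\nu(3,6)$. So do their convex combinations, and (A3) follows from (\ref{c2}). The words at $(4,5)$, $(4,5)/10$ and $-(4,5)$ are $\omega^+$, $\omega^0$ and $\omega^-$.

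Conversely, suppose that all words of $\sigma$ are admissible and that $\omega_\sigma(\alpha,\beta)=\omega^+$. Then $0<\alpha<\beta<2\alpha$. The intervals $I_\nu=4^\nu[\alpha,\beta]$ are pairwise disjoint, and any two distinct points of one $I_\nu$ form a point of $S_+\cup S_-$. Call $\nu$ \emph{good} if $\sigma$ is nonblank on $I_\nu$, and its second component is $\emptyset$ near the left end and $\overline{1e}$ near the right end.

We first show that $0$ is good. The conditions at the ends hold by the definition of $\omega^+$. Suppose that $I_0$ contains a maximal blank interval $(u,v)$. Choose $x$ slightly below $u$ and $y$ slightly above $v$. Then $\sigma(x)$ and $\sigma(y)$ are nonblank and $\sigma((x+y)/2)$ is blank, contrary to (A3).

Let $\nu$ be good. By (A3), the first component of $\sigma$ is a constant $q_\nu$ on $I_\nu$, and the second is increasing there. Hence (\ref{code}) holds for $\alpha<s<\beta$ with a unique $p^\nu\in(\alpha,\beta)^e$. By (A1), this vector satisfies the inequalities in $\Phi_{q_\nu}$. Consider a condition (\ref{c2}) in $\Phi_{q_\nu}$. Apply (A3) at $4^\nu(s,s')$ with $s$ and $s'$ slightly above $p_i^\nu$ and $p^\nu_{i'}$, and pass to the limit. This gives $p_h^\nu\leq(1-\lambda_j)p_i^\nu+\lambda_jp_{i'}^\nu$. Taking $s$ and $s'$ slightly below gives the reverse inequality. So $p^\nu$ satisfies $\Phi_{q_\nu}$.

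Suppose also that $q_\nu\neq q_*$. By (A2), $\sigma$ is nonblank on $I_{\nu+1}$, and its second component omits $1$ near the left end and contains $4$ near the right end. By (A1) and the conditions $p_1\leq p_i\leq p_4$, the index $\nu+1$ is good. Now (A2) gives $q_\nu\to q_{\nu+1}$ and $p_i^{\nu+1}=p^\nu_{\kappa(i)}$ for $i\in\overline{1d}$.

For each good $\nu$ the interval $I_\nu$ contains a jump of $\sigma$. There are finitely many jumps, so the process reaches $q_*$. Finally, the letter $a_3$ of $\omega^+$ shows that $p_2^0<(\alpha+\beta)/2\leq p_3^0$. We have obtained a run.
\end{proof}

To a word $\omega=(S;a_0,\ldots,a_r)$ we attach the matrix $A(\omega)$ with two columns and the following rows:
\begin{align*}
u_h&=\varepsilon_hs_h,\ \mbox{ where $\varepsilon_h$ is the sign of $s_h$ on $S$}&&(h\in\overline{14}),\\
v_{ia}&=\ell_i\ \mbox{ if $a_i=a$,\quad and $v_{ia}=0$ otherwise}&&(0\leq i\leq r,\ a\in\Sigma),\\
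w_{ia}&=v_{ia}\ \mbox{ if $\ell_i>\ell_0$ on $S$,\quad and $w_{ia}=v_{0a}$ otherwise}&&(1\leq i\leq r,\ a\in\Sigma).
\end{align*}
For each $\lambda\in\Lambda$, the matrix $A(\omega)$ determines $\omega$. Put
$$K_0(\lambda):=\{A(\omega):\omega\mbox{ is admissible}\},\qquad A^\pm:=A(\omega^\pm),\qquad A^0:=A(\omega^0).$$

\begin{them}\label{core}
The following statements hold for every $\lambda\in\Lambda$.\\
(i) If the automaton accepts $\lambda$, then $\{A^+,A^-,A^0\}\subset\T(F)\subset K_0(\lambda)$ for some piecewise linear $F$.\\
(ii) If $F$ is piecewise linear and $\T(F)\subset K_0(\lambda)$, then the set where $F$ is not locally affine is a finite union of whole lines.\\
(iii) If $F$ is piecewise linear and $\{A^+,A^-\}\subset\T(F)\subset K_0(\lambda)$, then the automaton accepts $\lambda$.
\end{them}

\begin{proof}
(i) Take $\sigma$ from Lemma \ref{step}, and let $G_a$ be a primitive of the indicator function of $\{\sigma=a\}$. Let $F$ have the components
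$$|s_h|,\qquad G_a\circ\ell_i,\qquad G_a\circ\max\{\ell_i,\ell_0\}.$$
Then $F$ is piecewise linear, and $DF(z)=A(\omega_\sigma(z))$ off finitely many lines.

(ii) Denote the components of $F$ by $U_h$, $V_{ia}$ and $W_{ia}$. Off finitely many lines we have $DF(z)=A(\omega(z))$ for a unique admissible word $\omega(z)$. Its sector need not contain $z$. By Proposition \ref{transfer}, $U_h$ is a piecewise linear function of $s_h$, and $V_{ia}$ is a piecewise linear function of $\ell_i$. Hence the signs and the letters of $\omega(z)$ have the form $\varepsilon_h(s_h(z))$ and $\sigma_i(\ell_i(z))$, with step functions $\varepsilon_h$ and $\sigma_i$. So $DF$ changes across every line on which one of these functions jumps, and it is locally constant elsewhere.

(iii) The words $\omega^+$ and $\omega^-$ have opposite sectors, so no $\varepsilon_h$ is constant. We claim that there are $z_0\in\R^2$ and $\rho\in\{1,-1\}$ with
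\begin{equation}\label{frame}
\varepsilon_h(s_h(z))=\rho\,{\rm sgn}\,s_h(z-z_0)\qquad(h=1,2,3,4).
\end{equation}
Choose nonzero numbers $\gamma_h$ with $\gamma_1s_1+\gamma_2s_2+\gamma_3s_3=0$, and put $\chi_h(\tau)={\rm sgn}(\gamma_h)\,\varepsilon_h(\tau/\gamma_h)$ for $h=1,2,3$. Then $\chi_h(\gamma_hs_h(z))$ is the sign of $\gamma_hs_h$ on the sector of $\omega(z)$. Three forms with sum zero cannot have the same sign on a sector. Therefore $\chi_1(\tau_1),\chi_2(\tau_2),\chi_3(\tau_3)$ are not all equal whenever $\tau_1+\tau_2+\tau_3=0$ and no $\tau_h$ is a jump of $\chi_h$.

Let $\theta_1$ be a jump of $\chi_1$. Taking $\tau_1$ on either side of it, we obtain
\begin{equation}\label{refl}
\chi_3(-\theta_1-\tau)=-\chi_2(\tau)
\end{equation}
for all but finitely many $\tau$. A second jump of $\chi_1$ would make $\chi_3$ periodic, and hence constant. By symmetry, each $\chi_h$ has exactly one jump $\theta_h$, so $\chi_h(\tau)=\rho_h\,{\rm sgn}(\tau-\theta_h)$ with $\rho_h=\pm1$. Now (\ref{refl}) gives $\theta_1+\theta_2+\theta_3=0$ and $\rho_2=\rho_3$, and by symmetry $\rho_1=\rho_2$. This proves (\ref{frame}) for $h=1,2,3$, with $z_0$ defined by $\gamma_hs_h(z_0)=\theta_h$. The same argument applies to $s_1,s_2,s_4$. It yields the same $z_0$ and $\rho$, since these are determined by $\varepsilon_1$ and $\varepsilon_2$. The claim follows.

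Replace $F(z)$ by $\rho F(z_0+\rho z)$, which has the same linear parts, and redefine the $\sigma_i$ accordingly. The sector of $\omega(z)$ is now the one that contains $z$. Let $i\geq1$. Then $W_{ia}-V_{ia}$ is constant on the half-plane $\ell_i>\ell_0$, and $W_{ia}-V_{0a}$ is constant on the half-plane $\ell_i<\ell_0$. By continuity, $V_{ia}-V_{0a}$ is constant on the line $\ell_i=\ell_0$. This line is parametrized by the common value of $\ell_i$ and $\ell_0$. Differentiating along it shows that $\{\sigma_i=a\}$ and $\{\sigma_0=a\}$ differ by a finite set.

Hence all the $\sigma_i$ equal one step function $\sigma$, and $\omega(z)=\omega_\sigma(z)$. The words of $\sigma$ are admissible and include $\omega^+$, so Lemma \ref{step} applies.
\end{proof}

\section{Realizable sets of operators}
The function in Theorem \ref{core}(i) uses only part of $K_0(\lambda)$, and this part depends on the run. We now join $A^0$ to every member other than $A^0$ and $A^\pm$ by a chain of blocks. By Lemma \ref{hat}, the chains make these members available. They will be too long to be traversed around a single point, and this will preserve Theorem \ref{core}(iii).

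We begin with a closed chain of $2\times2$ matrices, fixed once and for all. Let $\zeta_1=(1,0)$, $\zeta_2=(0,1)$ and $\zeta_3=(-1,-1)$. Let $c_\mu=1$ for $1\leq\mu\leq12$, and $c_{13}=-12$. Put
$$n_0=0,\quad n_\mu=n_{\mu-1}+c_\mu\zeta_1,\quad C_\mu=n_{\mu-1}+c_\mu\{0,\zeta_1,\zeta_2,\zeta_3\}\qquad(1\leq\mu\leq13).$$
Then $n_{13}=0$, and the $39$ rows $n_{\mu-1}+c_\mu\zeta_i$ are distinct.

Choose an integer linear functional $\psi$ which vanishes on no nonzero difference of these rows. For a large integer $L$, the maps
$$\Gamma(\delta)=\delta+L\psi(\delta)(1,2)\quad\mbox{and}\quad\Gamma'(\delta)=\delta+L\psi(\delta)(1,3)$$
are invertible. They send all these differences to rows with slope in $(3/2,5/2)$ and in $(5/2,7/2)$, respectively, where the slope of $(\alpha,\beta)$ is $\beta/\alpha$. Put $\xi_\mu=\Gamma(n_\mu)$, $\eta_\mu=\Gamma'(n_\mu)$ and
$$B_{2\mu-1}=\Gamma(C_\mu)\times\{\eta_{\mu-1}\},\qquad B_{2\mu}=\{\xi_\mu\}\times\Gamma'(C_\mu)\qquad(1\leq\mu\leq13).$$
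We regard a pair of rows as a $2\times2$ matrix. Then $B_1,\ldots,B_{26}$ are blocks. Consecutive ones share one element, which is the base of the later block. Also $B_{26}\cap B_1=\{0\}$, and there are no other intersections.

By the choice of slopes, two elements of $\bigcup_\nu B_\nu$ that differ in both rows have a difference of rank two. Two elements with the same first row, or the same second row, lie in a common block. Hence
\begin{equation}\label{ring}
\mbox{two elements of $\textstyle\bigcup_\nu B_\nu$ whose difference has rank one lie in a common block.}
\end{equation}

Now fix an automaton and $\lambda\in\Lambda$. For each admissible word $\omega\notin\{\omega^+,\omega^-,\omega^0\}$ we append two new rows to our matrices, called the \emph{slot} of $\omega$. The original rows form the \emph{old part}. Members of $K_0(\lambda)$ receive zero in every slot. For each such $\omega$, write
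\begin{equation}\label{ab}
A(\omega)-A^0=a(\xi_2-\xi_1)+b(\eta_2-\eta_1)
\end{equation}
in the old part, with columns $a$ and $b$. To $(\xi,\eta)\in B_\nu$ attach the matrix that has $(\xi,\eta)$ in the slot of $\omega$, zero in the other slots, and old part
\begin{equation}\label{old}
\begin{cases}
A^0,&\nu=1,2,\\
A^0+a(\xi-\xi_1)+b(\eta-\eta_1),&\nu=3,4,\\
A(\omega),&\nu=5,\ldots,26.
\end{cases}
\end{equation}
These formulas agree on $B_\nu\cap B_{\nu+1}$ for $\nu\leq25$. We obtain a chain of blocks $B_1^\omega,\ldots,B_{26}^\omega$. The first has base $A^0$, each later one has its base in the preceding one, and the last contains $A(\omega)$. Only consecutive blocks of the chain meet, and $A^0$ and $A(\omega)$ are its only members in $K_0(\lambda)$.

Let $K(\lambda)$ be the union of $K_0(\lambda)$ and all these chains. Its members are indexed independently of $\lambda$, and they are pairwise distinct for every $\lambda\in\Lambda$.

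\begin{lem}\label{adj}
Suppose that $U\in K(\lambda)\setminus K_0(\lambda)$, $U'\in K(\lambda)$ and ${\rm rank}(U-U')=1$. Then either $U$ and $U'$ lie in a common block $B_\nu^\omega$, or each lies in the first block of some chain.
\end{lem}

\begin{proof}
Let $U$ belong to the chain of $\omega$. If $U'\notin K_0(\lambda)$ belongs to the same chain, then $U$ and $U'$ have distinct nonzero entries in the slot of $\omega$, and (\ref{ring}) gives a common block.

Otherwise $U'$ has zero in this slot. By (\ref{ring}), $U$ lies in $B_1^\omega$ or $B_{26}^\omega$, so its old part is $A^0$ or $A(\omega)$. If $U'\notin K_0(\lambda)$, the same reasoning applies to $U'$ in its own chain. Thus both old parts come from $K_0(\lambda)$. Each row of their difference is a multiple of some $s_h$ or $\ell_i$, and none of these forms has slope in $(3/2,7/2)$. The slot of $\omega$ in $U-U'$ contains a row with such a slope, so the old parts are equal.

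If the common old part is $A^0$, then $U$ and $U'$ lie in first blocks. If it is $A(\omega)$, then $U'=A(\omega)$, and both lie in $B_{26}^\omega$.
\end{proof}

\begin{pro}\label{exact}
The set $K(\lambda)$ is realizable if and only if the automaton accepts $\lambda$.
\end{pro}

\begin{proof}
Suppose that the automaton accepts $\lambda$. Append zero components to the function from Theorem \ref{core}(i), and apply Lemma \ref{hat} successively along every chain. This realizes $K(\lambda)$.

Conversely, let $\T(F)=K(\lambda)$. Fix a finite family of lines on whose cells $F$ is affine, and label each cell by the value of $DF$ on it. By Lemma \ref{had}, the labels on the two sides of an edge are equal or differ by a matrix of rank one, whose kernel is the direction of the edge. Call a cell \emph{old} if its label is in $K_0(\lambda)$. Call a closed edge a \emph{wall} if it separates two old cells with different labels.

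We first prove the following assertion.

\smallskip
$(*)$ {\it If, going around a vertex, one passes from an old cell to the next old cell through one or more cells that are not old, then the two old cells have the same label.}
\smallskip

Suppose not. Then one of the two labels differs from $A^0$. By Lemma \ref{adj}, it is the end $A(\omega)$ of a chain. Follow the labels starting from this cell. They do not return to $A(\omega)$ before the other old cell is reached. By Lemma \ref{adj}, they change only within blocks of this chain until they arrive in $B_1^\omega$. So they change at least once within each of $B_{26}^\omega,\ldots,B_2^\omega$, and this takes $25$ different edges at the vertex. However, a difference of two members of a block is a column times the image, under $\Gamma$ or $\Gamma'$, of one of the six rows $\zeta_i$ and $\zeta_i-\zeta_{i'}$ $(i<i')$. These edges therefore lie on at most $12$ lines through the vertex, and so there are at most $24$ of them. This proves $(*)$.

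Let $Z$ be a connected component of the union of all walls. We construct a function $F_Z$ that keeps only the walls in $Z$. To each crossing of an edge assign the jump of $DF$ if the edge lies in $Z$, and zero otherwise. At a vertex in $Z$, every wall belongs to $Z$. By $(*)$, the assigned jumps between any two old cells around this vertex add up to the difference of their labels. In particular, the assigned jumps sum to zero around this vertex, as they trivially do around every other vertex. Since the plane is simply connected, they are the jumps of a new labelling of the cells, unique up to an additive constant.

The difference between the new and the original labelling is the same on the two sides of an edge of $Z$. By the preceding paragraph, it is also the same for two edges of $Z$ with a common vertex. As $Z$ is connected, we may choose the constant so that the two labellings agree on all cells having an edge in $Z$. Every cell can be joined to such a cell without crossing an edge of $Z$. Hence all new labels lie in $K_0(\lambda)$. By Lemma \ref{had}, they form the derivative of a piecewise linear function $F_Z$, which fails to be locally affine exactly on $Z$. By Theorem \ref{core}(ii), $Z$ is a union of whole lines.

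Some edge separates a cell labelled $A^+$ from a cell with another label. Since $A^+$ lies in no chain, Lemma \ref{adj} shows that this edge is a wall. Let $Z^+$ be its component, and choose $Z^-$ in the same way for $A^-$. Then $A^\pm\in\T(F_{Z^\pm})$.

Suppose that $Z^+\neq Z^-$. These are disjoint unions of lines, so all their lines have a common direction $v\neq0$. The derivative of $F_{Z^+}$ in the direction $v$ is then the constant $A^+v$. Consequently $F$ has derivative $A^+v$ along an entire line in $Z^+$. Likewise $F$ has derivative $A^-v$ along a parallel line. Since $F$ is Lipschitz, $A^+v=A^-v$. The rows $u_h$ now give $s_h(v)=0$ for all $h$, which is impossible.

Hence $Z^+=Z^-$, and Theorem \ref{core}(iii), applied to $F_{Z^+}$, shows that the automaton accepts $\lambda$.
\end{proof}

We can now answer the question of Section 1.

\begin{them}\label{main}
For a set $E\subset[0,1]^k$ the following statements are equivalent.\\
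(i) $E$ is semi-decidable.\\
(ii) There are $2\times2$ matrices $T_1(t),\ldots,T_N(t)$, whose entries are affine functions of $t$ with integer coefficients and which are pairwise distinct for every $t\in[0,1]^k$, such that
$$E=\big\{t\in[0,1]^k:\ \{T_1(t),\ldots,T_N(t)\}=\T(f)\mbox{ for some }f\in\PL(\R^2,\R^2)\big\}.$$
Moreover, $N$ can be chosen to depend only on $k$.
\end{them}

\begin{proof}
The implication (ii)$\Rightarrow$(i) is Proposition \ref{upper}. Assume (i).

Every row of a matrix $A(\omega)$ is one of $0$, $\pm s_h$ and $\ell_i$. The rows in the slots come from a fixed finite list, and (\ref{ab}) and (\ref{old}) act row by row. Hence all rows of all members of $K(\lambda)$ belong to a finite set $\mathcal{R}$ of row-valued affine functions of $\lambda$ with rational coefficients. This set depends on $k$, but \emph{not on the automaton}.

Consider the entries of the members of $\mathcal{R}-\mathcal{R}$ and the determinants of pairs of such members. These are finitely many polynomials in $\lambda$. Choose a closed box $\Omega\subset\Lambda$, with rational vertices and nonempty interior, that avoids the zeros of all those which do not vanish identically. Let $\phi:[0,1]^k\to\Omega$ be a rational affine bijection.

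The set $\phi(E)$ is semi-decidable, so Lemma \ref{aut} provides an automaton for it. By Proposition \ref{exact}, the corresponding set $K(\phi(t))$ is realizable if and only if $t\in E$. By the choice of $\Omega$, Lemma \ref{proj} applies to $K(\lambda)$ and gives a matrix $\Pi$. Multiplying the members of $\Pi K(\phi(t))$ by a common denominator of their coefficients, we obtain the matrices in (ii).

For the last assertion, list all computably enumerable families in (\ref{sd}) effectively. Let $E_1,E_2,\ldots$ be the subsets of $[0,1]^k$ that they define. The set $\bigcup_nE_n\times\{1/n\}\subset[0,1]^{k+1}$ is semi-decidable. If $T_1,\ldots,T_N$ represent it as in (ii), then the $N$ matrices $nT_i(t,1/n)$ represent $E_n$.
\end{proof}

\begin{coro}\label{und}
There is an integer $N$ with the following properties.\\
(i) For every computably enumerable set $R$ of positive integers there are integer $2\times2$ matrices $U_i,V_i$ $(i\in\overline{1N})$ such that, for real $s\geq1$, the set $\{sU_i+V_i:i\in\overline{1N}\}$ has $N$ members and is realizable if and only if $s\in R$.\\
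(ii) The realizable sets of $N$ integer $2\times2$ matrices form a many-one complete computably enumerable family. In particular, no algorithm recognizes them.\\
(iii) The $N$-tuples of real $2\times2$ matrices that form realizable sets do not constitute a semialgebraic subset of $\R^{4N}$.\\
(iv) For a realizable set $K$ of $N$ integer $2\times2$ matrices, let $m(K)$ be the least number of polyhedra in (\ref{pl}) over all $f$ with $\T(f)=K$. No total computable function of $K$ bounds $m(K)$.
\end{coro}

\begin{proof}
Apply Theorem \ref{main} with $k=1$ to $E=\{1/n:n\in R\}$, write $T_i(t)=U_i+tV_i$, and multiply by $s=1/t$. This proves (i). The family in (ii) is computably enumerable by the proof of Proposition \ref{upper}, and it is complete by (i). Taking $R$ infinite gives (iii), because a semialgebraic subset of a line cannot be countably infinite.

To prove (iv), let $f$ be given by (\ref{pl}) with $m$ polyhedra. For each pair of different functions $T_ix+b_i$, choose a line containing the set where they coincide. On a cell of these at most $m^2$ lines, the sets where $f$ equals the different affine functions are disjoint and relatively closed, so one of them is the whole cell. Hence $f$ has a representation with at most $2^{m^2}$ polyhedra, each given by at most $m^2$ inequalities. A computable bound on $m(K)$ would therefore reduce realizability to finitely many of the formulas in the proof of Proposition \ref{upper}. Tarski's theorem would then decide it, contrary to (ii).
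\end{proof}

In the method of \cite{ZY}, each polyhedron in (\ref{pl}) gives one linear subproblem. Statement (iv) says that prescribing a fixed number of operators can force an uncomputably large number of subproblems, however the objective is chosen. The next corollary returns to the normed space setting of \cite{ZY}. Together with Corollary \ref{one}, it covers all pairs of nonzero normed spaces.

\begin{coro}
Let $X$ and $Y$ be normed spaces of dimension at least two. Fix a surjection $P\in\mathcal{L}(X,\R^2)$ and an injection $I\in\mathcal{L}(\R^2,Y)$. For every semi-decidable $E\subset[0,1]^k$, the operators $IT_i(t)P$, with $T_i$ as in Theorem \ref{main} and $t\in[0,1]^k$, are the linear parts of a function in $\PL(X,Y)$ if and only if $t\in E$.
\end{coro}

This follows at once from Theorem \ref{main} and Proposition \ref{transfer}.

\smallskip
{\bf Remark.} Requiring $f$ to be invertible does not simplify the problem. Add $c$ times the identity to all $T_i(t)$, where the integer $c$ exceeds their Euclidean operator norms on $[0,1]^k$. Realizability is unchanged, and every realization is now a strongly monotone homeomorphism of the plane.

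Convexity does simplify it. Suppose that $f\in\PL(\R^n,\R^q)$ is $\R^q_+$-convex and $\T(f)=\{T_1,\ldots,T_N\}$. Then each component has the form $f_j(x)=\max_i((T_ix)_j+b_{ij})$. The existence of such an $f$ is a first-order condition with only the $Nq$ parameters $b_{ij}$, so it is semialgebraic in the $T_i$ and decidable for rational data.

We have made no attempt to keep $N$ small. The least $N$ for which Corollary \ref{und}(ii) or (iii) holds remains to be determined.

\end{document}
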